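# A Primal-Dual Path to the Arrow-Debreu Equilibrium in Õ(√n) Steps

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a primal-dual interior-point algorithm for the Arrow-Debreu exchange market with linear utilities and arbitrary endowments. Suppose that there are $n$ agents and goods in total, that every good is owned, and that every agent values some good. The algorithm computes an $\epsilon$-equilibrium in the sense of Ye in $O(\sqrt n\,\log^5 n\,\log(n/\epsilon))$ iterations, whatever the magnitudes of the data. Ye's algorithm takes $O(n\log(1/\epsilon))$ iterations. An iteration inverts two $n\times n$ matrices, so the parallel arithmetic depth is $\tilde O(\sqrt n\log(1/\epsilon))$. A randomized sequential version takes nearly linear time per iteration. If the data are rational of size $L$ and an equilibrium exists, then $\tilde O(\sqrt nL)$ iterations and a rounding step give an exact one. This answers Ye's question whether a direct primal-dual interior-point method exists for the problem. The analysis uses leverage-score weights, together with an identity that replaces the orthogonality of primal and dual steps in linear programming.

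## 1 Introduction

In a linear exchange market, each agent sells her endowment of divisible goods and spends the proceeds so as to maximize a linear utility function. Prices are in equilibrium when these purchases clear the market. The general existence theory is due to Arrow and Debreu [2]. Throughout, $n$ is the number of agents plus the number of goods, and $m$ is $n$ plus the number of nonzero utility and endowment coefficients. In a dense market, $m=\Theta(n^2)$.

Eaves [11] wrote the problem as a linear complementarity problem. Nenakhov and Primak [16], and later Jain [13], found a convex formulation. Ye [19] applied a barrier method to that formulation when each agent owns one good. His algorithm finds an $\epsilon$-equilibrium in $O(n\log(1/\epsilon))$ iterations of $O(n^3)$ operations each, and an exact equilibrium in $O(n^4L)$ operations. He also described a path defined by bilinear equations, and asked whether an equilibrium can be found by a direct primal-dual method.

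Later work brought combinatorial algorithms [9, 10], a strongly polynomial algorithm [12], and a rational convex program [8]. The convex programs of [8, 13, 16] have a variable and a constraint for every nonzero utility. Standard barrier theory therefore gives about $\sqrt m$ iterations per digit of accuracy, which in dense markets is again Ye's bound. Fisher's model, where budgets are fixed, is a convex cost flow problem [17] and has much faster algorithms [4, 14]. Those algorithms do not address budgets that depend on prices. We know of no earlier polynomial-work algorithm for dense exchange markets with $o(n)$ parallel depth per digit.

We prove three results. They allow arbitrary endowments, and assume that every good is owned and every agent values some good.

First, a primal-dual path-following algorithm finds an $\epsilon$-equilibrium in $O(\sqrt n\log^5n\log(n/\epsilon))$ iterations (Theorem 1). The notion of approximation is Ye's: every agent receives at least her optimal utility, and no good is oversold by more than a factor $1+\epsilon$. In dense markets this is the square root of Ye's dependence on $n$, up to logarithms. It is also the rate that Lee and Sidford [15] obtain for a linear program with only $n$ equality constraints.

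Second, the iterations are cheap (Theorem 2). The algorithm has parallel depth $O(\sqrt n\log^7n\log(n/\epsilon))$ with polynomial work. Sequentially it takes $\tilde O(n^{\omega+1/2}\log(1/\epsilon))$ operations, where $\omega>2$ is any exponent of matrix multiplication. With randomization it takes $m\sqrt n\log^{O(1)}(n/\epsilon)$ operations.

Third, for rational markets that have an equilibrium, $\tilde O(\sqrt nL)$ iterations and $O(n^3)$ further operations give an exact one (Theorem 3). Ye uses $O(nL)$ iterations. The size $L$ is defined in Section 4.

Several tools are borrowed. Weighted paths and their analysis in a mixed norm are due to Lee and Sidford [15]. Our leverage-score weights, and the idea of scaling the primal and dual steps unequally, follow van den Brand, Lee, Sidford and Song [3]. The hyperbolic cosine potential comes from [6, 15]. These analyses use the orthogonality of the primal and dual steps, which fails in an exchange market. The new ingredients are an identity that bounds this failure exactly (Lemma 2), a step whose scaling compensates for it (Lemmas 4 and 6), and an update that keeps the nonlinear market equations exactly satisfied (Lemma 5).

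As in [19], we count operations on real numbers at unit cost. These include comparisons, square roots, exponentials and logarithms. The notation $\tilde O$ hides powers of $\log n$.

## 2 A Weighted Path to the Arrow-Debreu Equilibrium

Let $I$ be the set of agents, $J$ the set of goods, and $V=I\cup J$. Agent $i$ owns $w_{ij}\ge0$ units of good $j$ and has utility $\sum_ju_{ij}x_{ij}$, with $u_{ij}\geq 0$. After a choice of units, our standing assumption reads as follows.

**Assumption 1.** *$\sum_iw_{ij}=1$ for every good $j$, and $\max_ju_{ij}=1$ for every agent $i$.*

Prices $p>0$ and an allocation $x\ge0$ form an *$\epsilon$-equilibrium* if

$$\sum_ix_{ij}\le1+\epsilon\quad\forall j,\qquad\qquad\sum_ju_{ij}x_{ij}\ge u_{il}\,\frac{w_i^Tp}{p_l}\quad\forall i\in I,\ l\in J.\tag{1}$$

These are the constraints of problem (20) in [19], and of its general version in Section 5 there, except that surplus goods need not be handed out.

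For $\epsilon=0$ they describe an equilibrium. Indeed, the second condition forces each agent to spend at least her budget, while the first bounds total spending by the sum of the budgets. So budgets are spent exactly, the bundles are optimal, and all goods are sold. From now on $0<\epsilon\le 1$.

### 2.1 The perturbed market equations

Let $E=\{ij:u_{ij}>0\}$ and $\mathcal C=E\cup V$, so that $|\mathcal C|\le n^2$. Write $\chi_v$ for a unit vector. Let $A$ be the $V\times\mathcal C$ matrix whose columns are

$$\chi_j-u_{ij}\chi_i\quad(ij\in E),\qquad\qquad\chi_v\quad(v\in V).$$

The primal vector $x\in\mathbb R^{\mathcal C}$ consists of the allocations $x_{ij}$ and one slack $x_v$ for each $v\in V$. The dual vector $y\in\mathbb R^V$ has entries $y_j=p_j$ and $y_i=q_i$, where $q_i$ is the price of one unit of agent $i$'s utility. Put

$$g_{ij}=w_{ij}p_j,\qquad g_i=\sum_jg_{ij},\qquad b_j(y)=1,\qquad b_i(y)=-g_i/q_i.$$

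A vector $c>0$ will be fixed in Section 2.3. We call $(x,y,\theta)$ *feasible* if $\theta>0$ and

$$Ax=b(y)+\theta c,\qquad s:=A^Ty>0,\qquad x>0.\tag{2}$$

Note that $s_v=y_v$, so $y>0$. Set $t_k=x_ks_k$. The letters $X,S,T,Y$ denote the diagonal matrices of $x,s,t,y$, and $\|r\|_t^2=\sum_kt_kr_k^2$. Since $y^Tb(y)=0$, a feasible point satisfies

$$\theta\,c^Ty=\sum_kt_k.\tag{3}$$

**Lemma 1.** *Let $(x,y,\theta)$ be feasible. Give each agent $i$, in addition to her allocation, $\theta c_i$ units of a good $j$ with $u_{ij}=1$. The result is a $\theta\|c\|_1$-equilibrium with prices $p$.*

*Proof.* Row $i$ of (2) says that $\sum_ju_{ij}x_{ij}+\theta c_i=g_i/q_i+x_i$. From $s>0$ we get $1/q_i\geq u_{il}/p_l$ for all $l$, which gives the second condition in (1). Row $j$ gives $\sum_ix_{ij}\le1+\theta c_j$, and the extra units total $\theta\sum_{i\in I}c_i$. ∎

The task is thus to drive $\theta$ to zero. Ye's path makes all the products $x_{ij}(p_j-u_{ij}q_i)$ equal. We shall keep them near weights that sum to $O(n)$.

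### 2.2 A substitute for orthogonality

Give each column $k$ a head $k^+$, a tail $k^-$ and two numbers $P_k,Q_k$:

- for $k=ij$, let $k^+=j$, $k^-=i$, $P_k=p_j$ and $Q_k=u_{ij}q_i$;
- for $k=v$, let $k^+=k^-=v$, $P_k=y_v$ and $Q_k=0$.

Then $s_k=P_k-Q_k$. The scaled matrix $\bar A=YAS^{-1}$ has columns $\bar A_k=(P_k\chi_{k^+}-Q_k\chi_{k^-})/s_k$.

If $y$ is replaced by $y+Yd$, the relative change of $s$ is $\eta=\bar A^Td$. In particular $\eta_v=d_v$. To first order, $b(y)$ changes by $Y^{-1}Bd$, where

$$(Bd)_i=\sum_jg_{ij}(d_i-d_j)\quad(i\in I),\qquad(Bd)_j=0\quad(j\in J).$$

In linear programming $B$ would be zero. Here it is neither symmetric nor positive semidefinite, but at feasible points its negative part is controlled.

**Lemma 2.** *At a feasible point, every $d\in\mathbb R^V$ and $\eta=\bar A^Td$ satisfy $2d^TBd+\|\eta\|_t^2=D(d)$, where*

$$D(d):=\sum_{i,j}g_{ij}(d_i-d_j)^2+\theta\sum_vc_vy_vd_v^2+\sum_kt_k\frac{P_kQ_k}{s_k^2}(d_{k^+}-d_{k^-})^2\ \ge0.$$

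*Proof.* Let $d^2$ be the entrywise square of $d$. We have $2d_i(d_i-d_j)=(d_i-d_j)^2+d_i^2-d_j^2$ and $\sum_ig_{ij}=p_j$. Hence

$$2d^TBd=\sum_{i,j}g_{ij}(d_i-d_j)^2-(d^2)^TYb(y).$$

By feasibility, $Yb(y)=\bar At-\theta Yc$. Finally, expanding the squares shows that

$$\bar A_k^Td^2=\frac{P_kd_{k^+}^2-Q_kd_{k^-}^2}{s_k}=\eta_k^2-\frac{P_kQ_k}{s_k^2}(d_{k^+}-d_{k^-})^2.$$

Substituting these two formulas into the first gives the identity. ∎

### 2.3 The weights and the initial point

We use the parameters

$$\alpha=\frac1{\log_2(40n)},\quad\beta=\frac\alpha{100},\quad K=\frac1\beta\ln\frac{12n^4}\beta,\quad\gamma=\frac{\gamma_0\alpha}K,\quad\delta=\frac{\beta^2\gamma}{\sqrt n}.$$

Here $\gamma_0\le1/48$ is a sufficiently small absolute constant. The constants hidden by $O(\cdot)$ in Lemmas 5 and 6 are absolute and do not depend on $\gamma_0$. Note that $\alpha<1/6$ and $1/\delta=\Theta(\sqrt n\log^5n)$.

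For a positive vector $z\in\mathbb R^{\mathcal C}$ with diagonal matrix $Z$, consider the orthogonal projection

$$\Pi(z)=Z^{1/2}A^T(AZA^T)^{-1}AZ^{1/2}.$$

Its diagonal entries $\sigma_k(z)$ are the *leverage scores*. They lie in $[0,1]$ and sum to $n$. At a point $(x,y)$ we take $z_k=x_k^{1-\alpha}s_k^{-1-\alpha}$, so that

$$\sigma_k=t_k^{1-\alpha}\bar A_k^TH^{-1}\bar A_k,\qquad H=\bar AT^{1-\alpha}\bar A^T.\tag{4}$$

The algorithm needs only an *estimate* of $\sigma$, meaning a vector $\tilde\sigma\ge0$ with

$$|\tilde\sigma_k-\sigma_k|\le\tfrac\gamma4(\sigma_k+1/n)\quad\forall k.\tag{5}$$

The initial point is

$$p_j^0=1,\quad q_i^0=\tfrac14,\quad t_{ij}^0=\tfrac1n,\quad t_v^0=8,\quad x_k^0=t_k^0/s_k^0,\quad\theta^0=1.$$

We make it feasible by defining $c=Ax^0-b(y^0)$. Since $x_{ij}^0\le4/(3n)$, we have $7\le c_j\le9$ and $30\le c_i\le32+4\sum_jw_{ij}$. Thus

$$c\ge7,\qquad\|c\|_1\le32n.\tag{6}$$

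At this point $H\succeq8^{1-\alpha}I$ and $\|\bar A_{ij}\|_2^2\le17/9$. By (4), $\sigma_{ij}^0\le\frac14(8n)^\alpha t_{ij}^0\le t_{ij}^0/2$. Also $\sigma_v^0\le1\le t_v^0/2$.

Take an estimate $\tilde\sigma^0$ and fix, once and for all, $\rho=t^0-\tilde\sigma^0$. By (5), $t^0/3\le\rho\le t^0$. The *weights* and the *centering errors* of a point are

$$\tau=\sigma+\rho,\qquad\phi_k=\ln(t_k/\tau_k).$$

Let $\tilde\phi$ be defined likewise, with $\tilde\sigma$ in place of $\sigma$. Since $\tau_k\ge(\sigma_k+1/n)/3$, condition (5) gives $\|\tilde\phi-\phi\|_\infty\le\gamma$. In particular, $\|\phi^0\|_\infty\le\gamma$.

A feasible point is *centered* if $\|\phi\|_\infty\le\beta$. The centered points form the neighborhood of the path $t=\tau$ in which the algorithm moves.

**Lemma 3.** *At a centered point,*

$$\tfrac1{4n}\le t_k\le10\quad(k\in\mathcal C),\qquad t_v\ge2\quad(v\in V),\qquad\sum_kt_k\le10n.$$

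*Moreover, $\|d\|_\infty\le\|\eta\|_\infty\le2\|\eta\|_t$ whenever $\eta=\bar A^Td$.*

*Proof.* We have $1/(3n)\le\tau_k\le9$ and $\tau_v\ge8/3$. As $|E|\le n^2/4$, we also have $\sum_k\tau_k\le n+8n+n/4$. The bounds on $t$ follow because $e^\beta<1.01$.

These bounds imply $(t_k/t_{k'})^\alpha\le2$ for all $k,k'$. By Cauchy-Schwarz and (4),

$$\eta_k^2\le(\bar A_k^TH^{-1}\bar A_k)(d^THd)=\frac{\sigma_k}{t_k}\sum_{k'}\Big(\frac{t_k}{t_{k'}}\Big)^\alpha t_{k'}\eta_{k'}^2\le4\|\eta\|_t^2.$$

Finally, $d$ is a subvector of $\eta$. ∎

## 3 A Primal-Dual Path-Following Algorithm

In Sections 3.1–3.3, $(x,y,\theta)$ is a centered point. We measure vectors in $\mathbb R^{\mathcal C}$ by the mixed norm

$$\|r\|=\max\{\|r\|_\infty,\ \|r\|_t/\beta\},$$

whose dual norm is written $\|\cdot\|_*$.

### 3.1 The Newton step

We wish to reduce $\theta$ to $(1-\delta)\theta$. Let $\xi$ and $d$ be the relative changes of $x$ and $y$, and let $\eta=\bar A^Td$. For a given $h\in\mathbb R^{\mathcal C}$, the step is defined by

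$$\bar AT\xi=Bd-\delta\theta Yc,\qquad\xi+\lambda\eta=h,\qquad\text{where }\lambda=\frac2{1-\alpha}.\tag{7}$$

The first equation is the linearization of (2), multiplied by $Y$. The second is the usual linearized complementarity equation, except that the dual step has coefficient $\lambda$ instead of 1. Eliminating $\xi$ leaves a system of order $n$:

$$Md=\bar ATh+\delta\theta Yc,\qquad M=\lambda\bar AT\bar A^T+B.\tag{8}$$

Put $\kappa=\lambda-\frac12=\frac{3+\alpha}{2(1-\alpha)}$, which lies in $[\frac32,2]$. By Lemmas 2 and 3,

$$d^TMd=\kappa\|\eta\|_t^2+\tfrac12D(d)\ge\|d\|_2^2.\tag{9}$$

So the step exists and is unique.

**Lemma 4.** *Let $\|h\|\le\gamma$, let $(\xi,d)$ solve (7), and put $r=h-2\kappa\eta$. Then*

$$\|r\|\le(1+8\beta)\gamma,\quad D(d)\le\beta^2\gamma^2,\quad\|\eta\|\le\gamma,\quad\|\xi\|\le4\gamma,\quad\|d\|_\infty\le2\beta\gamma.$$

*Proof.* Let $\xi'=\xi+\eta/2$, so that $h=\xi'+\kappa\eta$ and $r=\xi'-\kappa\eta$. Write $D=D(d)$. The first equation of (7) and Lemma 2 give

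$$\eta^TT\xi'=\tfrac12D-\delta\theta\,d^TYc.$$

By Cauchy-Schwarz, (3) and Lemma 3,

$$\theta\sum_vc_vy_v|d_v|\le\sqrt{10nD}.\tag{10}$$

Therefore $\eta^TT\xi'\ge\frac12D-\delta\sqrt{10nD}\ge\frac14D-10n\delta^2$. Since $\|h\|_t^2-\|r\|_t^2=4\kappa\,\eta^TT\xi'$, we obtain

$$\|r\|_t^2+\kappa D\le\|h\|_t^2+80n\delta^2\le\beta^2\gamma^2(1+80\beta^2)\le(1+\beta)^2\beta^2\gamma^2.$$

This bounds $D$ and $\|r\|_t$. Next, $\|\eta\|_t\le(\|h\|_t+\|r\|_t)/(2\kappa)\le\beta\gamma$. Lemma 3 then gives $\|d\|_\infty\le\|\eta\|_\infty\le2\beta\gamma$. It follows that $\|r\|_\infty\le(1+8\beta)\gamma$ and $\|\xi\|\le\|h\|+\lambda\|\eta\|\le4\gamma$. ∎

### 3.2 Keeping the iterates feasible

Following Eaves's choice of variables [11], we update the money flows $x_{ij}p_j$ linearly, rather than the allocations. Set

$$y^+=y+Yd,\qquad\theta^+=(1-\delta)\theta,\qquad\hat x_k=x_k\Big(1+\frac{\xi_k}{1+d_{k^+}}\Big).\tag{11}$$

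Let $x_{ij}^+=\hat x_{ij}$ for $ij\in E$. Define the slacks $x_v^+$ by the equation $Ax^+=b(y^+)+\theta^+c$. Logarithms and ratios of vectors are taken entrywise below.

**Lemma 5.** *Under the hypotheses of Lemma 4, $(x^+,y^+,\theta^+)$ is feasible, and*

$$\|\ln(x^+/x)-\xi\|=O(\gamma^2),\qquad\|\ln(s^+/s)-\eta\|=O(\gamma^2).$$

*Proof.* We have $s_k^+=s_k(1+\eta_k)>0$ and $\hat x>0$. By Lemma 4,

$$|\ln(s_k^+/s_k)-\eta_k|=O(\gamma)|\eta_k|,\qquad|\ln(\hat x_k/x_k)-\xi_k|=O(\gamma)|\xi_k|.$$

So the two estimates hold with $\hat x$ in place of $x^+$. It remains to compare $x_v^+$ with $\hat x_v$.

Let $\zeta_k=Q_k(d_{k^+}-d_{k^-})/s_k$. Since $Q_k\le P_k$, we have $\|\zeta\|_t^2\le D(d)$. From (11),

$$\hat x_kP_k^+=x_kP_k(1+d_{k^+}+\xi_k),\qquad\hat x_kQ_k^+=x_kQ_k(1+d_{k^-}+\xi_k)-\frac{t_k\xi_k\zeta_k}{1+d_{k^+}}.$$

Write $\Delta$ for the diagonal matrix of $d$. Then

$$\begin{aligned}Y^+A\hat x&=(I+\Delta)YAx+\bar AT\xi+\sum_k\frac{t_k\xi_k\zeta_k}{1+d_{k^+}}\chi_{k^-},\\Y^+b(y^+)&=(I+\Delta)Yb(y)+Bd,\\\theta^+Y^+c&=(I+\Delta)\theta Yc-\delta\theta Yc-\delta\theta\Delta Yc.\end{aligned}$$

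By (2) and (7), the residual $R=Y^+(A\hat x-b(y^+)-\theta^+c)$ equals

$$R=\sum_k\frac{t_k\xi_k\zeta_k}{1+d_{k^+}}\chi_{k^-}+\delta\theta\Delta Yc.$$

Using Cauchy-Schwarz, (10) and Lemma 4, we get

$$\|R\|_1\le2\|\xi\|_t\|\zeta\|_t+\delta\sqrt{10nD(d)}\le9\beta^2\gamma^2.$$

Now $x_v^+y_v^+=\hat x_vy_v^+-R_v$, and $\hat x_vy_v^+=t_v(1+d_v+\xi_v)\ge1$. Hence $x_v^+>0$ and $|\ln(x_v^+/\hat x_v)|\le2|R_v|$. As $t_v\le10$, it follows that $\|\ln(x^+/\hat x)\|\le2\sqrt{10}\,\|R\|_1/\beta=O(\gamma^2)$. ∎

### 3.3 The change in the weights

The step changes the weights $\tau$ as well as the products $t$. Our choice of $\lambda$ makes the net effect on $\phi$ a multiple of $h$ plus a strictly shorter vector. Let $a=2/(3+\alpha)$.

**Lemma 6.** *Under the hypotheses of Lemma 4, $\|\phi^+-\phi-ah\|\le(a-\alpha/2)\gamma$.*

*Proof.* From the definitions of $a$, $\kappa$ and $r=\xi+(\frac12-\kappa)\eta$, one checks that

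$$\xi+\eta=ah+(1-a)r,\qquad(1-\alpha)\xi-(1+\alpha)\eta=(1-\alpha)r.\tag{12}$$

Let $\ell=\ln(z^+/z)$. By Lemma 5 and (12), $\|\ell-(1-\alpha)r\|=O(\gamma^2)$. In particular, $\|\ell\|=O(\gamma)$.

For $\nu\in[0,1]$, let $\Pi^\nu$, $\sigma^\nu$ and $\tau^\nu=\sigma^\nu+\rho$ belong to the vector with entries $z_ke^{\nu\ell_k}$. Differentiating the formula for the leverage scores gives

$$\frac{d\sigma^\nu}{d\nu}=\Lambda^\nu\ell,\qquad\Lambda^\nu=\operatorname{Diag}(\sigma^\nu)-\Pi^\nu\circ\Pi^\nu,$$

where $\circ$ is the entrywise product. The matrix $\Pi^\nu\circ\Pi^\nu$ is positive semidefinite and nonnegative, and its row sums are $\sigma^\nu$. This has two consequences:

- $0\preceq\Lambda^\nu\preceq\operatorname{Diag}(\tau^\nu)$.
- $|d\ln\tau_k^\nu/d\nu|\le2\|\ell\|_\infty$, and so $|\ln(\tau_k^\nu/t_k)|\le\beta+O(\gamma)\le2\beta$.

Define

$$G^\nu=\operatorname{Diag}(\tau^\nu)^{-1}\Lambda^\nu,\qquad W^\nu=(1-a)I-(1-\alpha)G^\nu.$$

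We claim that for every vector $f$,

$$\|W^\nu f\|\le(a-\alpha+2\beta)\|f\|.\tag{13}$$

Since $2a-1=\frac{1-\alpha}{3+\alpha}\ge\alpha$, we have

$$|1-a-(1-\alpha)\mu|\le a-\alpha\quad\text{for all }\mu\in[0,1].\tag{14}$$

The operator $G^\nu$ is self-adjoint for the inner product with weights $\tau^\nu$, and its spectrum lies in $[0,1]$. By (14), $W^\nu$ has norm at most $a-\alpha$ for that inner product. Changing the weights to $t$ gives

$$\|W^\nu f\|_t\le e^{2\beta}(a-\alpha)\|f\|_t\le(a-\alpha+2\beta)\|f\|_t.$$

For the maximum norm, drop the superscript $\nu$ and write

$$(Wf)_k=\Big(1-a-(1-\alpha)\frac{\sigma_k}{\tau_k}\Big)f_k+\frac{1-\alpha}{\tau_k}\sum_{k'}\Pi_{kk'}^2f_{k'}.$$

The first term is at most $(a-\alpha)\|f\|_\infty$ in absolute value, by (14). For the second, use Cauchy-Schwarz together with $\sum_{k'}\Pi_{kk'}^2=\sigma_k$ and $\Pi_{kk'}^2\le\sigma_k\sigma_{k'}$:

$$\Big|\sum_{k'}\Pi_{kk'}^2f_{k'}\Big|\le\sigma_k\Big(\sum_{k'}\sigma_{k'}f_{k'}^2\Big)^{1/2}\le\tau_ke^\beta\|f\|_t\le2\beta\tau_k\|f\|.$$

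This proves (13). It also shows that $\|G^\nu f\|\le2\|f\|$.

We can now compute the change in $\phi$. By Lemma 5 and (12), up to a vector of norm $O(\gamma^2)$,

$$\phi^+-\phi=\ln\frac{x^+}x+\ln\frac{s^+}s-\int_0^1G^\nu\ell\,d\nu\ \approx\ ah+\int_0^1W^\nu r\,d\nu.$$

By (13) and Lemma 4, the last integral has norm at most $(a-\alpha+2\beta)(1+8\beta)\gamma\le(a-0.9\alpha)\gamma$. Since $\gamma\le\gamma_0\alpha$, the $O(\gamma^2)$ term is at most $0.4\alpha\gamma$ when $\gamma_0$ is small. ∎

### 3.4 The algorithm

Start at $(x^0,y^0,1)$. While $\theta>\epsilon/(32n)$, perform the following iteration.

1. Compute an estimate $\tilde\sigma$, and set $\psi_k=\sinh(K\tilde\phi_k)$.
2. Find $h^*$ with $\|h^*\|\le1$ and $\psi^Th^*=\|\psi\|_*$. Put $h^0=-(1-\gamma)\gamma h^*$.
3. Solve (8) with $h=h^0$, allowing a residual of Euclidean norm at most $\beta\gamma^2$.
4. Set $\xi_{ij}=h_{ij}^0-\lambda\eta_{ij}$ for $ij\in E$, and move to $(x^+,y^+,\theta^+)$ as in Section 3.2.

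At termination, output the prices and allocation of Lemma 1.

The residual in Step 3 can be absorbed into $h$. Let $h'_v$ be entry $v$ of $Md-\bar ATh^0-\delta\theta Yc$, divided by $t_v$, and let $h'_{ij}=0$. Since $\bar A_v=\chi_v$, the computed $d$ solves (8) exactly for $h=h^0+h'$. Step 4 is the update belonging to this $h$. Lemma 3 gives $\|h'\|\le\gamma^2$, and therefore

$$\|h\|\le\gamma,\qquad\psi^Th\le-(1-2\gamma)\gamma\|\psi\|_*.\tag{15}$$

**Lemma 7.** *Every iterate is centered.*

*Proof.* Let $\Phi=\sum_k\cosh(K\phi_k)$. We show by induction that each iterate is feasible and satisfies $\Phi\le6n^4/\beta$. By the choice of $K$, this inequality implies $\|\phi\|_\infty\le\beta$. Initially $\Phi\le n^2\cosh(K\gamma)\le2n^2$.

Consider an iteration from a centered point. The new point is feasible by Lemma 5. Let $f=\phi^+-\phi$. Lemma 6 and (15) give $\|f\|\le2\gamma$ and

$$\psi^Tf\le\big(-a(1-2\gamma)+a-\alpha/2\big)\gamma\|\psi\|_*\le-\tfrac13\alpha\gamma\|\psi\|_*.$$

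Any number $\phi'$ between $\phi_k$ and $\phi_k^+$ lies within $3\gamma$ of $\tilde\phi_k$. Hence

$$|\sinh(K\phi')-\psi_k|\le(e^{3K\gamma}-1)\cosh(K\tilde\phi_k)\le4K\gamma(1+|\psi_k|).$$

By the mean value theorem and $K\gamma\le\alpha/48$,

$$\Phi^+-\Phi\le K\psi^Tf+8K^2\gamma^2(n^2+\|\psi\|_*)\le\tfrac16K\alpha\gamma\,(n^2-\|\psi\|_*).$$

If $\|\psi\|_*\ge n^2$, then $\Phi^+\le\Phi$. Otherwise $\|\psi\|_\infty\le4n^2/\beta$, because every unit vector has mixed norm at most $4/\beta$. In that case

$$\cosh(K\phi_k^+)\le e^{3K\gamma}(1+|\psi_k|)\le6n^2/\beta$$

for every $k$, and again $\Phi^+\le6n^4/\beta$. ∎

Each iteration multiplies $\theta$ by $1-\delta$, so there are at most $\lceil\delta^{-1}\ln(32n/\epsilon)\rceil$ iterations. Combining Lemmas 1 and 7 with (6), we obtain our main result.

**Theorem 1.** *Under Assumption 1, the primal-dual algorithm computes an $\epsilon$-equilibrium of a linear exchange market with $n$ agents and goods in*

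$$O\big(\sqrt n\,\log^5n\,\log(n/\epsilon)\big)$$

*iterations.*

### 3.5 Complexity analysis

In Step 2 we may take $h_k^*=\operatorname{sign}(\psi_k)\min\{1,\nu|\psi_k|/t_k\}$, with $\nu\in(0,\infty]$ as large as the constraint $\|h^*\|_t\le\beta$ allows. This follows from the optimality conditions. One finds $\nu$ by sorting the ratios $|\psi_k|/t_k$ and forming prefix sums.

Apart from the linear algebra with $H$ and $M$, an iteration therefore takes $O(m\log n)$ operations and $O(\log^2n)$ depth.

*Deterministic implementation.* Invert $H$ and $M$. Each $\bar A_k$ has at most two nonzero entries, so (4) yields each $\sigma_k$ from $H^{-1}$ in $O(1)$ operations. Both matrices have positive definite symmetric part, so block elimination inverts them in $O(n^\omega)$ operations. Alternatively, Csanky's algorithm [7] inverts them in $O(\log^2n)$ depth with polynomial work.

*Randomized implementation.* We use the following result [1, Theorem 2], run with the solver of [5]. Let $N=\mu I-N'$, where $N'\ge0$ has $O(m)$ nonzero entries and spectral radius less than $\mu$. Let $\Theta$ be a known upper bound on $\mu\|N^{-1}\|_1$ and $\mu\|N^{-1}\|_\infty$. Then a system in $N$ can be solved to relative Euclidean residual $\epsilon'$, with high probability, in $m\log^{O(1)}(n\Theta/\epsilon')$ operations. Residuals can be checked, so repetition reduces the failure probability geometrically.

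The matrices $H$ and $M$ have $O(m)$ nonzero entries, and their off-diagonal entries are nonpositive. Their symmetric parts dominate $I$, by Lemma 3 and (9). Hence their real eigenvalues are positive, and by the Perron-Frobenius theorem they have the required form. Their inverses have spectral norm at most 1.

Their entries are also polynomially bounded. By (3), (6) and Lemma 3, $y_v\le2n/\theta$. Row $j$ of (2) gives $x_{ij}\le10$. Thus $P_k/s_k=x_kP_k/t_k\le80n^2/\theta$ for $k\in E$. Since $\theta>\epsilon/(32n)$, all entries and right-hand sides are bounded by $(n/\epsilon)^{O(1)}$. So Step 3 takes $m\log^{O(1)}(n/\epsilon)$ operations.

For Step 1 we use the method of Spielman and Srivastava [18]. With $C=\bar AT^{(1-\alpha)/2}$, we have $\sigma_k=\|C^TH^{-1}C_k\|_2^2$. Draw a fresh Johnson-Lindenstrauss matrix $\Omega$ with $O(\gamma^{-2}\log(n/\epsilon))$ rows. With probability at least $1-(\epsilon/n)^{10}$, every number $\|\Omega C^TH^{-1}C_k\|_2^2$ is within a factor $1\pm\gamma/8$ of $\sigma_k$.

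Computing $\Omega C^TH^{-1}$ takes one solve in $H$ per row. A residual of $(\epsilon/n)^{O(1)}$ in these solves adds an error of at most $\gamma/(8n)$ to each number, so (5) holds. A union bound over the iterations completes the proof of the following.

**Theorem 2.** *Under Assumption 1, an $\epsilon$-equilibrium can be computed*

1. *deterministically, in parallel arithmetic depth $O(\sqrt n\log^7n\log(n/\epsilon))$ with polynomial work;*
2. *deterministically, in $O(n^{\omega+1/2}\log^5n\log(n/\epsilon))$ operations;*
3. *with high probability, in $m\sqrt n\,\log^{O(1)}(n/\epsilon)$ operations.*

## 4 Rounding to an Exact Equilibrium

Suppose now that the data are rational. Let $\Gamma_j$ be a common denominator of the numbers $w_{ij}$, $i\in I$. Let $\Gamma_i$ be a common denominator of the numbers $u_{ij}$, $j\in J$. Define

$$L=\sum_{v\in V}\log_2(n\Gamma_v).$$

If the data before normalization are integers at most $U$, then $L=O(n\log(nU))$. In Ye's model, $L$ is at most a constant times the bit length of the input, plus $O(n\log n)$.

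As in [10, 19], we identify the tight pairs from an approximate solution and then solve a linear system.

### 4.1 Reduction to a strongly connected market

Form the digraph on $V$ with an arc $i\to j$ when $u_{ij}>0$, and an arc $j\to i$ when $w_{ij}>0$. Assume that the market has an equilibrium with positive prices. Its money flows form a circulation that is positive on every arc $j\to i$. Each such arc therefore lies inside a strong component.

Consequently, each nontrivial strong component is a market in its own right, and the remaining vertices are agents who own nothing. Equilibria of the components combine into an equilibrium of the whole market. To combine them, scale their prices in topological order so that no agent prefers a good in a later component. We may thus assume that the digraph is strongly connected.

### 4.2 Identifying the tight pairs

Run the algorithm until $\theta\le2^{-C_0L}$, where $C_0$ is a sufficiently large absolute constant. By Lemma 1, $p$ is the price vector of a 1-equilibrium. No agent's utility in it exceeds $2n$.

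If $j\to i\to l$ is a path, then (1) gives

$$p_j/p_l\le2n/(w_{ij}u_{il})\le(n\Gamma_j)(n\Gamma_i).$$

Multiplying along a simple path shows that $\max p/\min p\le2^L$. Also $\max y=\max p$, because $s>0$ and $\max_ju_{ij}=1$. So (3), (6) and $\sum_kt_k\ge2n$ give $\max p\ge1/(16\theta)$. Therefore

$$\mu:=1/\min p\le2^{L+4}\theta.$$

Put $\iota=(10n2^L\mu)^{1/2}$, which is less than 1, and let $E^*=\{ij\in E:\mu s_{ij}\le\iota\}$. Consider the following linear system in new variables $(f,p,q)$:

$$\begin{gathered}p_j\ge1\quad(j\in J),\qquad p_j\ge u_{ij}q_i,\quad f_{ij}\ge0\quad(ij\in E),\\p_j=u_{ij}q_i\quad(ij\in E^*),\qquad f_{ij}=0\quad(ij\in E\setminus E^*),\\\sum_if_{ij}=p_j\quad(j\in J),\qquad\sum_jf_{ij}=w_i^Tp\quad(i\in I).\end{gathered}\tag{16}$$

Every solution gives an equilibrium with $x_{ij}=f_{ij}/p_j$. Each agent has a positive budget, and she spends it on goods of maximum utility per unit price.

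**Lemma 8.** *System (16) is feasible.*

*Proof.* From the final iterate form the point with prices $\mu p$, utility prices $\mu q$, and flows $f_{ij}=\mu x_{ij}p_j$. It satisfies the first line of (16).

We have $f_{ij}\cdot\mu s_{ij}=\mu t_{ij}\cdot\mu p_j\le\iota^2$, so the second line is violated by at most $\iota$.

Multiplying the rows of (2) by $\mu y_v$ gives

$$\sum_if_{ij}-\mu p_j=\mu(\theta c_jp_j-t_j),\qquad\sum_jf_{ij}-\mu w_i^Tp=\mu\Big(t_i+\sum_jt_{ij}-\theta c_iq_i\Big).$$

By (3) and Lemma 3, the third line is violated by at most $10n\mu\le\iota$.

Now multiply the column of each $p_j$ and $q_i$ by $\Gamma_j$ and $\Gamma_i$, respectively, and split each equation into two inequalities. This gives a system $F\zeta\le f^0$ with integer data. The columns of the flows form a totally unimodular matrix, since their nonzero rows are, up to sign, unit vectors and rows of a bipartite incidence matrix. Each of the $n$ other columns has $\ell_1$ norm $O(n\Gamma_v)$. Expanding along these columns bounds every subdeterminant of $F$ by $2^{O(L)}$.

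Suppose the system is infeasible. By Farkas' lemma and Cramer's rule, there is an integer vector $\pi\ge0$ with $\pi^TF=0$, $\pi^Tf^0\le-1$ and $\|\pi\|_1\le2^{O(L)}$. Every point then violates some inequality by at least $2^{-O(L)}$. For large $C_0$, this contradicts the bound $\iota$ just obtained. ∎

### 4.3 Solving the identified system

Call the connected components of the graph $(V,E^*)$ *blocks*. Within a block $\mathcal B$, the equations $p_j=u_{ij}q_i$ determine $y$ up to a positive factor. Write $y_v=\nu_{\mathcal B}\hat y_v$ for $v\in\mathcal B$, with $\hat y>0$ known.

Summing the last line of (16) over a block gives

$$\nu_{\mathcal B}\sum_{\mathcal B'}r_{\mathcal B\mathcal B'}=\sum_{\mathcal B'}\nu_{\mathcal B'}\,r_{\mathcal B'\mathcal B},\qquad\text{where }r_{\mathcal B\mathcal B'}=\sum_{j\in\mathcal B,\ i\in\mathcal B'}w_{ij}\hat p_j.$$

These are the stationarity equations of a Markov chain with rates $r$. They have a positive solution by Lemma 8, so the chain has no transient state. Hence they determine $\nu$ up to one factor per communicating class, and Gaussian elimination finds such a $\nu$.

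The inequalities $p_j\ge u_{ij}q_i$ now bound ratios of the class factors. They are feasible by Lemma 8, and the Bellman-Ford algorithm, with products in place of sums, solves them. A common scaling then ensures $p\ge1$.

The resulting $y$ differs from that of a solution of (16) only by a positive factor on each class. Every pair in $E^*$, and every pair with $w_{ij}>0$, lies within one class. Scaling the flows of that solution class by class therefore shows that our $y$ extends to a solution of (16). One maximum flow computation finds the extension.

All these steps take $O(n^3)$ rational operations. We have proved the following.

**Theorem 3.** *Suppose that a linear exchange market satisfies Assumption 1, has rational data, and has an equilibrium with positive prices. Then an exact equilibrium can be computed with $O(\sqrt n\,L\log^5n)$ iterations of the primal-dual algorithm and $O(n^3)$ further operations. The total is $O(n^{\omega+1/2}L\log^5n)$ operations, deterministically.*

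## 5 Final Remarks

Fisher's model is covered by adding one good, money, which the buyers own in proportion to their budgets, and one agent who owns all other goods and values only money. The iteration and depth bounds carry over. For that model, the sequential algorithms of [4, 14] remain preferable to ours.

Our path has the same bilinear form as the one in Section 4 of [19], but it is a different curve. The weights are not uniform, there are slack columns, and the linear perturbation $\theta c$ replaces Ye's tax. The weights are what reduce $\sqrt m$ to $\sqrt n$. The other two changes provide an explicit starting point and exact feasibility. No barrier for a convex program is used, which is why general endowments cause no extra difficulty.

We have not analyzed bit complexity or tried to minimize the powers of $\log n$. The depth bound and the nearly linear cost per iteration come from different implementations. A solver for M-matrices with nearly linear work and polylogarithmic depth would give both at once. It would also be interesting to know whether the iteration count can be made to depend polynomially on the number of goods alone.
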